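# THE COST OF RECORDING ACTIVE PLAYS IN A GREEDY RULE AGAINST NATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Šubert's rule for an unknown game against Nature estimates the losses from occasional test plays and discards what it observes at the remaining, active, plays. For bounded losses it converges at the rate $n^{-1/3}$. We enter the active plays into the estimates by inverse-probability weighting, with a fixed weight $\lambda\in(0,1]$. This adds no bias and reduces the variance, yet it can make the rate worse by a power of $n$. It does so in every two-strategy game with bounded nonnegative losses in which two choices of Nature favor different strategies and the losses have unequal variances under the equalizing mixture of these choices. The result holds for all test probabilities with $p_k$ nonincreasing and $kp_k$ nondecreasing. If the losses are shifted by a positive constant, as in the original rule, the best exponent falls short of $1/3$ by at least $c\lambda/\log(2/\lambda)$ and at most $\min\{2\lambda/3,\,2/15\}$.

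## CONTENTS

I. Introduction
II. Prerequisites
III. The Strategic Rules
IV. Some Auxiliary Results
V. Main Theorems
VI. Concluding Remarks

## Chapter I

## INTRODUCTION

Suppose that a player meets the same game $n$ times and that his opponent, Nature, has fixed all her moves in advance. The player does not know the game, and after each play he sees only his own loss. His *regret* is his average loss minus the minimum functional, that is, minus the average expected loss of the best constant strategy.

For a known game with observed moves, J. Hannan [9] obtained regret of order $n^{-1/2}$ by perturbing the accumulated losses and using the strategy that then looks best. For an unknown game, A. Baños [3] showed how to secure the value, and B. O. Šubert [13] how to reach the minimum functional. Šubert's player makes the $k$-th play a *test* with probability $p_k$, and then picks a strategy at random. At the other, *active*, plays he uses the *leader*, the strategy with the best record in the tests. No perturbation is added, because the sampling error serves as one. Related devices appear in [6] and [11]. With bounded losses the rate is $n^{-1/3}$. Later, P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire [2] bounded the expected regret from above by $O(n^{-1/2})$, using exponential weights and every observation.

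Chapter VI of [13] suggests that following the leader might become faster if the active plays were recorded too. It does not specify how to weight them. The usual unbiased method divides each observed loss by the probability of the strategy that produced it. This gives the rule now called $\epsilon$-greedy with inverse propensity scoring; see [5] for its contextual form. We study this rule and its mixtures with the original one, giving weight $\lambda$ to the estimate that uses all plays.

We find that the additional observations do harm. A simple example is the following table of losses.

| | strategy 1 | strategy 2 |
|---|---|---|
| $\vartheta'$ | $0$ | $1/2$ |
| $\vartheta''$ | $1$ | $1/2$ |

Let $\lambda>0$, let $p_k$ be nonincreasing, and let $kp_k$ be nondecreasing. For every large $n$, some fixed sequence of Nature's moves forces an expected regret of at least $cn^{-1/3+\delta/3}$, where $\delta>0$. Theorem 1 proves this for all games satisfying Assumption (V) below. These include almost every nonnegative $2\times2$ game without a dominant strategy.

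The damage is limited. Suppose that, as in [13], the mean losses are nonnegative and a positive constant is added to each observation. Then bounded second moments give the rate $n^{-1/5}$ for every $\lambda$ and any finite number of strategies. With bounded losses the exponent drops by at most $2\lambda/3$, so the dependence of our lower bound on $\lambda$ is right up to a logarithm. We know of no earlier bounds of either kind for these rules. The linear lower bound in [12] concerns a different rule, based on plain sample averages, and a changing benchmark.

The cause of the slowdown is as follows. Recording the active plays reduces the variance of the leader's estimate only. The difference of the two estimates therefore diffuses at different rates on the two sides of zero. Nature moves the true difference along a sawtooth, which increases by a fixed factor the time that the estimated difference spends near zero. She then superposes sawteeth on about $\log n$ scales, and the factors multiply.

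The closest probabilistic results are those of O. Gurel-Gurevich, Y. Peres and O. Zeitouni [8] and of S. Armstrong and O. Zeitouni [1]. There a controller chooses the variance of a martingale so as to concentrate it abnormally at one terminal time. Singular transition laws for diffusions go back to E. Fabes and C. Kenig [7]. Here the concentration must hold on average over the whole game, and the only control is a single curve fixed in advance.

Chapters II and III give the assumptions and the rules. In Chapter IV, Lemmas 1–3 prepare the upper bounds and Lemmas 4–8 the lower bound. The theorems are in Chapter V, and their limitations are discussed in Chapter VI.

## Chapter II

## PREREQUISITES

### A. Notation

The indicator of an event is $I\{\cdot\}$. We write $z^-=\max\{-z,0\}$ and $\bar p_n=n^{-1}\sum_{k\le n}p_k$, and $\|\cdot\|$ is the supremum norm. Smooth means infinitely differentiable. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$, on the test probabilities, or on Nature's sequence.

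### B. The Generic Game

Nature chooses $\vartheta\in\Theta$ and the player chooses $i\in\{1,\dots,m\}$, where $m\ge2$. The loss is a random variable $W(\vartheta,i)$ with mean $w(\vartheta,i)\ge0$. The first two assumptions below are taken from [13].

**Assumption $(\mathcal W;2)$.** $E\,W(\vartheta,i)^2\le C_0^2$ for all $\vartheta,i$.

**Assumption $(\mathcal W;\infty)$.** $|W(\vartheta,i)|\le C_0$ for all $\vartheta,i$.

**Assumption (V).** We have $m=2$ and $0\le W(\vartheta,i)\le C_0$, and there are $\vartheta',\vartheta''$ with
$$w(\vartheta',1)<w(\vartheta',2),\qquad w(\vartheta'',1)>w(\vartheta'',2).$$
When $\vartheta$ is drawn from the mixture of $\vartheta'$ and $\vartheta''$ that equalizes the two expected losses, the variances of $W(\vartheta,1)$ and $W(\vartheta,2)$ are different.

For a $2\times2$ table of nonrandom nonnegative losses, (V) says that neither strategy is weakly dominant and that
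$$|w(\vartheta',1)-w(\vartheta'',1)|\ne|w(\vartheta',2)-w(\vartheta'',2)|.$$

### C. The Sequential Game

Nature fixes a sequence $\underline\vartheta=(\vartheta_1,\vartheta_2,\dots)$. The loss vectors $W_k(\cdot)$ are independent and distributed as $W(\vartheta_k,\cdot)$, with means $w_k(\cdot)$. The player uses $\Psi_k$ and observes $W_k(\Psi_k)$. The minimum functional and the regret are
$$\varphi_n=\min_i\frac1n\sum_{k=1}^nw_k(i),\qquad R_n=\frac1n\sum_{k=1}^nW_k(\Psi_k)-\varphi_n .$$

A *schedule* is a finite or infinite sequence of numbers $p_k\in(0,1]$ with $p_k$ nonincreasing and $kp_k$ nondecreasing. Thus
$$p_l\le p_k\le lp_l/k\qquad(k\le l).\tag{2.1}$$
This covers all sequences admitted in Theorem 1 of [13], as well as constant probabilities tuned to the horizon.

## Chapter III

## THE STRATEGIC RULES

Fix a schedule, a weight $\lambda\in[0,1]$ and a shift $\eta\ge0$. Let $U_k\in\{0,1\}$ have mean $p_k$, and let $V_k$ be uniform on $\{1,\dots,m\}$. These variables are independent of each other and of the losses.

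The player keeps totals $S_k(i)$, starting from $S_0=0$. The leader $J_k$ minimizes $S_{k-1}(\cdot)$; ties may be broken in any way that does not look ahead. He plays $\Psi_k=V_k$ if $U_k=1$, and $\Psi_k=J_k$ otherwise. Let $\mathcal F_{k-1}$ be generated by the first $k-1$ plays together with $J_k$. Given $\mathcal F_{k-1}$, strategy $i$ has probability
$$\pi_k(i)=p_k/m+(1-p_k)I\{J_k=i\}.$$
The totals are updated by $S_k=S_{k-1}+Y_k$, where
$$Y_k(i)=(\eta+W_k(i))B_k(i),\qquad B_k(i)=(1-\lambda)\frac m{p_k}I\{U_k=1,V_k=i\}+\lambda\frac{I\{\Psi_k=i\}}{\pi_k(i)} .\tag{3.1}$$
We call this the *rule $(\lambda,\eta)$*. The rule $(0,1)$ is that of [13], apart from a dummy initial term. The rule $(1,0)$ is $\epsilon$-greedy with inverse propensity scoring.

At most one $B_k(i)$ is nonzero. Moreover, $0\le B_k(i)\le m/p_k$ and $E\{B_k(i)\mid\mathcal F_{k-1}\}=1$. With $\kappa=(1-\lambda)^2$, squaring the weights gives
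$$b_k(i):=E\{B_k(i)^2\mid\mathcal F_{k-1}\}=\kappa\,\frac m{p_k}+\frac{1-\kappa}{\pi_k(i)} .\tag{3.2}$$
For $i\ne J_k$ this equals $m/p_k$.

For a pair $i\ne j$ put $D_k=S_k(i)-S_k(j)$, and let $s_k(i)=E(\eta+W_k(i))^2$. Given $\mathcal F_{k-1}$, the increment $D_k-D_{k-1}$ has the nonrandom mean $\Delta_k=w_k(i)-w_k(j)$ and the variance
$$v_k=s_k(i)b_k(i)+s_k(j)b_k(j)-\Delta_k^2 .\tag{3.3}$$
For a given leader, $v_k$ is a nonnegative, nondecreasing, affine function of $\kappa\in[0,1]$. In this sense a larger $\lambda$ can only improve the estimates. It also follows that
$$\kappa\bar v_k\le v_k\le\bar v_k,\qquad \bar v_k:=\frac m{p_k}\big(s_k(i)+s_k(j)\big)-\Delta_k^2,\tag{3.4}$$
where $\bar v_k$ is nonrandom.

## Chapter IV

## SOME AUXILIARY RESULTS

The first lemma is a version, for unequal steps, of an estimate in [1]. As there, the proof uses a supersolution.

**Lemma 1.** Let $0<\alpha<\kappa/2\le1/2$. Let $M$ be a martingale with increments bounded by $b$. Suppose that the $k$-th conditional variance lies in $[\kappa u_k,u_k]$, where the $u_k\le b^2$ are nonrandom. Then
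$$\sup_xP\{|M_n-x|\le1\}\le C(\alpha,\kappa,b)\Big(1+\sum_{k\le n}u_k\Big)^{-\alpha}.$$

*Proof.* Choose $q\ge1$ with $1/q<\kappa/2-\alpha$. Put
$$\psi(s,y)=s^{-\alpha}\Big(1+\frac{y^2}{2qs}\Big)^{-q},\qquad z=\frac{y^2}{2qs+y^2}.$$
Differentiation gives
$$\frac{s\psi_s}\psi=qz-\alpha,\qquad\frac{s\psi_{yy}}{2\psi}=(1-z)\Big((q+1)z-\frac12\Big)\le qz-\frac12+\frac1q .$$
Hence $-\psi_s+\theta\psi_{yy}/2\le-c\psi/s$ for all $\theta\in[\kappa,1]$.

We also have $|\partial_s^i\partial_y^j\psi|\le Cs^{-i-j/2}\psi$ for $i+j\le3$. In particular, for large $s$, bounded changes of the arguments change $\psi$ by a bounded factor. Let $\xi$ be centered, with $|\xi|\le b$ and variance in $[\kappa u,u]$, where $u\le b^2$. Taylor's formula gives
$$E\psi(s-u,y+\xi)-\psi(s,y)\le u\,\psi(s,y)\,(-cs^{-1}+Cs^{-3/2})\le0$$
whenever $s-u\ge s_0$, for a suitable constant $s_0\ge1$. Thus $\psi(s_0+\sum_{k<l\le n}u_l,\,M_k-x)$ is a supermartingale. Comparing its first and last terms,
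$$\psi(s_0,1)\,P\{|M_n-x|\le1\}\le\Big(s_0+\sum_{k\le n} u_k\Big)^{-\alpha}.\qquad∎$$

For a pair $i\ne j$ define
$$Q_k^{ij}=\sup_xP\{|D_{k-1}-x|\le1/p_k\}.$$
Part (a) of the next lemma is a discrete counterpart of N. V. Krylov's $L^2$ estimate for diffusions [10].

**Lemma 2.** Let $\eta=1$. Then
$$\sum_{k\le n}Q_k^{ij}\le Cn(np_n)^{-\alpha}$$
in each of the following cases:

(a) $(\mathcal W;2)$ holds and $\alpha=1/4$;

(b) $(\mathcal W;\infty)$ holds and $0<\alpha<\kappa/2$.

*Proof.* (a) Fix $l\le n$. Let $D'$ come from an independent repetition of the sequential game, and put $Z_k=p_l(D_k-D_k')$. The means $\Delta_k$ cancel, so $Z$ is a martingale. By (3.4), $EZ_l^2\le Clp_l$.

Let $l/2<k\le l$, and condition on both pasts. One of $i,j$, say $i$, is not the leader in the first game. It is tested there with probability $p_k/m$. Given that it is, $Z_k-Z_{k-1}$ has mean
$$p_l\Big(\frac m{p_k}(1+w_k(i))-w_k(i)+w_k(j)\Big)\ge\frac{mp_l}{p_k}\ge1 .$$
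With $j$ in place of $i$, the mean is at most $-1$.

Let $f(z)=\sqrt{1+z^2}$. The function $y\mapsto f(z+y)-f(z)-f'(z)y$ is convex and nonnegative. It is bounded below by a positive constant when $|z|\le2$ and $|y|\ge1$. Applying Jensen's inequality on the test event, we get
$$Ef(Z_k)-Ef(Z_{k-1})\ge cp_l\,P\{|Z_{k-1}|\le2\}\ge cp_l\,(Q_k^{ij})^2 .$$
The last step uses the independence of the two games and $p_l\le p_k$.

Since $1\le f(z)\le1+|z|$, summation over $l/2<k\le l$ gives $\sum(Q_k^{ij})^2\le C(l/p_l)^{1/2}$. By the Cauchy–Schwarz inequality,
$$\sum_{l/2<k\le l}Q_k^{ij}\le Cl^{3/4}p_l^{-1/4}\le Cl^{3/4}p_n^{-1/4}.$$
Now sum over $l=n,\lfloor n/2\rfloor,\lfloor n/4\rfloor,\dots,1$.

(b) Fix $k$. Apply Lemma 1 to the martingale $p_k(D_l-ED_l)$, $l<k$, with $u_l=p_k^2\bar v_l$. The increments and the $u_l$ are bounded, and (3.4) supplies the variance condition.

We have $s_l(\cdot)\ge1$ and $\Delta_l^2\le s_l(i)+s_l(j)$, so $\bar v_l\ge m/p_l$. Thus $u_l\ge p_k$ for $l\ge k/2$, and $1+\sum_{l<k}u_l\ge kp_k/2$. Hence $Q_k^{ij}\le C(kp_k)^{-\alpha}\le C(kp_n)^{-\alpha}$. Summing over $k$ proves the claim. ∎

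**Lemma 3.** Under $(\mathcal W;2)$, with $\eta=1$,
$$E|R_n|\le C\Big(\bar p_n+(np_n)^{-1/2}+\frac1n\sum_{i<j}\sum_{k\le n}Q_k^{ij}\Big).$$

*Proof.* Put $H_n=\sum_kY_k(J_k)-\min_iS_n(i)$. Then
$$nR_n=\sum_k[W_k(\Psi_k)-W_k(J_k)]+\sum_k[1+W_k(J_k)-Y_k(J_k)]+\big[\min_iS_n(i)-n-n\varphi_n\big]+H_n .$$
The first term has $L^1$ norm at most $2C_0n\bar p_n$. The second is a martingale with variance at most $Cn/p_n$. So is each $S_n(i)-ES_n(i)$, and the sum of their absolute values bounds the third term in absolute value.

Since $J_k$ minimizes $S_{k-1}$,
$$H_n=\sum_k\big[S_k(J_k)-\min_iS_k(i)\big].$$
The $k$-th summand is nonnegative. It is at most the sum over all pairs of $|\xi|\,I\{|D_{k-1}|\le|\xi|\}$, where $\xi=D_k-D_{k-1}$.

The variable $\Gamma=\sum_i|1+W_k(i)|$ is independent of $(\mathcal F_{k-1},U_k,V_k)$, and
$$|\xi|\le\Gamma\,(B_k(i)+B_k(j))\le m\Gamma/p_k .$$
Cover $[-m\Gamma/p_k,m\Gamma/p_k]$ by at most $1+m\Gamma$ intervals of length $2/p_k$. This gives
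$$E\big[|\xi|\,I\{|D_{k-1}|\le|\xi|\}\big]\le2E[\Gamma(1+m\Gamma)]\,Q_k^{ij}\le CQ_k^{ij}.\qquad∎$$

The remaining lemmas concern martingales only. Fix $d,\nu\in(0,1/4]$ and set
$$\varepsilon=\frac d{1000},\qquad\beta=c_0\nu\varepsilon^4,\qquad L=\frac{20}{\nu\varepsilon^2\beta},\qquad\text{so that}\qquad\frac2{\varepsilon L}=\frac{\nu\varepsilon\beta}{10}.\tag{4.1}$$
Here $c_0\le1/4$ is an absolute constant, chosen in Lemma 6. A further number $\zeta\in(0,1)$ will be chosen last, depending only on $d$ and $\nu$.

Call a martingale $(M_k,\mathcal F_k)_{0\le k\le n}$ *admissible, of duration $T$*, if it comes with nonrandom times $0=t_0<\dots<t_n=T$ such that, with $h_k=t_k-t_{k-1}$,
$$h_k\le\zeta,\qquad|M_k-M_{k-1}|\le\zeta,\qquad E\{(M_k-M_{k-1})^2\mid\mathcal F_{k-1}\}=2\beta a_kh_k,\qquad\nu\le a_k\le1 .\tag{4.2}$$
Dividing $M$ by $L$ and the times by $L^2$ preserves admissibility and leaves the $a_k$ unchanged.

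A process $Z_k=M_k+g(t_k)$, with $M$ admissible and $g$ nonrandom, has *speed* $v$ if $\|g'\|\le v$. For such a process we write
$$\langle f\rangle_Z=\sum_{k=1}^nh_k\,E\{a_kf(Z_{k-1})\}.$$
Time spent near zero will be measured by the probability densities
$$\rho_r(z)=\frac1{2r\cosh^2(z/r)} .$$
They satisfy
$$|\rho_r'|\le\frac2r\rho_r,\qquad I\{|z|\le r\}\le5r\rho_r(z),\qquad\int_{|z|}^\infty\rho_r\le r\rho_r(z).\tag{4.3}$$

**Lemma 4.** Let $F(t,z)$ be smooth with bounded first derivatives, and let $|F_{tt}|,|F_{tz}|,|F_{zz}|,|F_{zzz}|$ be bounded by a multiple of $\rho_r(z)$. Let $Z$ have speed $v$, with $(1+v)\zeta\le1$. Put $\dot g_k=(g(t_k)-g(t_{k-1}))/h_k$. Then
$$EF(T,Z_n)-EF(0,Z_0)=\sum_kh_k\,E\big(F_t+\dot g_kF_z+\beta a_kF_{zz}\big)(t_{k-1},Z_{k-1})+O(\zeta)\langle\rho_r\rangle_Z .$$
The implied constant depends only on $F$, $r$ and $v$.

*Proof.* The increment $\xi=Z_k-Z_{k-1}$ satisfies $|\xi|\le(1+v)\zeta\le1$. Its conditional mean is $\dot g_kh_k$, and its conditional second moment is $2\beta a_kh_k+\dot g_k^2h_k^2$.

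Expand $F$ to first order in $t$ and second order in $z$. By (4.3), $\rho_r$ changes by a factor at most $e^{2/r}$ over a unit distance. The remainder, together with the term containing $\dot g_k^2h_k^2$, is therefore at most
$$C(h_k^2+h_k|\xi|+|\xi|^3)\rho_r(Z_{k-1}).$$
Its conditional mean is at most $C\zeta h_k\rho_r(Z_{k-1})$. Sum over $k$ and use $a_k\ge\nu$, where $\nu$ is fixed. ∎

Only four functions $F$ will be used, all determined by $d$ and $\nu$, and always with $v\le2/\varepsilon$. One small $\zeta$ therefore serves throughout.

**Lemma 5.** Let $f$ be a smooth probability density supported in $[-r,r]$. Let $Z$ have speed $v$, with $vr\le2/(\varepsilon L)$. If $\zeta$ is small enough, then
$$|\langle f\rangle_Z-\langle\rho_r\rangle_Z|\le\varepsilon\langle\rho_r\rangle_Z+5r/\beta .$$

*Proof.* Take $F=F(z)$ with $F'(z)=\int_{-\infty}^z(f-\rho_r)$. By (4.3), $|F'|\le5r\rho_r$, so the oscillation of $F$ is at most $5r$. Lemma 4 gives
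$$\beta\,|\langle f\rangle_Z-\langle\rho_r\rangle_Z|\le5r+\big(5vr/\nu+O(\zeta)\big)\langle\rho_r\rangle_Z .$$
By (4.1), $5vr/\nu\le\varepsilon\beta/2$. Choose $\zeta$ so that the term $O(\zeta)$ is also at most $\varepsilon\beta/2$. ∎

We now introduce the sawtooth. Convolve the fractional part of $t$ with a smooth even probability density, supported in $[-\varepsilon,\varepsilon]$ and bounded by $1/\varepsilon$. The result $\gamma$ is smooth, has period 1, and satisfies
$$0\le\gamma\le1,\qquad\|\gamma'\|\le1/\varepsilon,\qquad\gamma(t)=t\ \text{ on }[\varepsilon,1-\varepsilon].$$
Fix also a smooth probability density $f$ supported in $(0,1/L)$.

The next lemma constructs a corrector, in the sense of periodic homogenization [4]. The gain from one sawtooth appears in the fact that $K$ has larger mass than $(1+3\varepsilon)f$.

**Lemma 6.** If $c_0$ is small enough, there are smooth functions $K(z)\ge0$ and $F(t,z)$ with the following properties. Both vanish for $z\notin[-1,0]$, the function $F$ has period 1 in $t$, and
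$$1+25\varepsilon\le\int K\le2,\qquad\|F\|\le2,\qquad\|F_z\|\le3/\beta .$$
Moreover,
$$F_t+\beta aF_{zz}\le(1+3\varepsilon)\,af(z+\gamma(t))-aK(z)+\nu\varepsilon\,I\{|z|\le1\}\tag{4.4}$$
for all $t,z$ and all $a\in[0,1]$ such that
$$a\ge1-\varepsilon\ \text{ if }z+\gamma(t)>0,\qquad a\le1-d\ \text{ if }z+\gamma(t)\le-1/8 .\tag{4.5}$$

*Proof.* We first construct a smooth step. Put $b=(1+\varepsilon)/((1-\varepsilon)\beta)$ and $x=b\varepsilon/2$. Consider the probability density
$$\mu(y)=A(e^{-by}-e^{-x})\,I\{0\le y\le\varepsilon/2\},\qquad A=\frac b{1-(1+x)e^{-x}} .$$
Since $(1+x)e^{-x}\le2/x\le\varepsilon^2$, we have $\beta A\le1+3\varepsilon$.

Let $\Phi$ be the distribution function of $f*\mu$. It is smooth, $\Phi'$ is supported in $(0,\varepsilon)$, and $\Phi'\le2/\beta$. The density $\mu$ jumps by at most $A$ at $0$, is continuous elsewhere, and satisfies $\mu'\le-b\mu$ on $(0,\varepsilon/2)$. Hence $\Phi''\le Af-b\Phi'$, and so
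$$(1+\varepsilon)\Phi'+\beta a\Phi''\le(1+3\varepsilon)\,af\qquad(1-\varepsilon\le a\le1).\tag{4.6}$$

Next choose a smooth $\chi$ with values in $[0,1]$, supported in $[-1+2\varepsilon,-2\varepsilon]$ and equal to 1 on $[-1+3\varepsilon,-3\varepsilon]$. We may assume $\|\chi'\|\le C/\varepsilon$ and $\|\chi''\|\le C/\varepsilon^2$, with $C$ absolute. Define
$$F_1(t,z)=\chi(z)\,[\Phi(z+t)-t],\qquad0\le t\le1 .$$
This equals $-t\chi(z)$ near $t=0$ and $-(t-1)\chi(z)$ near $t=1$, so its periodic extension is smooth. We have
$$\partial_tF_1+\beta a\,\partial_z^2F_1=\chi\,(\Phi'+\beta a\Phi'')-\chi+2\beta a\chi'\Phi'+\beta a\chi''(\Phi-t).$$
Because $\chi\ge0$, Taylor's formula gives $\chi'^2\le2\|\chi''\|\chi$. Therefore $2\beta|\chi'|\le\varepsilon\chi+2\beta^2\|\chi''\|/\varepsilon$. The last two terms of the display thus total at most $\varepsilon\chi\Phi'+5\beta\|\chi''\|/\varepsilon$.

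If $z$ is in the support of $\chi$ and $0<z+t<\varepsilon$, then $\gamma(t)=t$. In that case $a\ge1-\varepsilon$ by (4.5), and (4.6) applies. For other values of $z+t$, both $\Phi'$ and $\Phi''$ vanish. For small $c_0$ we obtain
$$\partial_tF_1+\beta a\,\partial_z^2F_1\le(1+3\varepsilon)\,af(z+\gamma(t))-\chi(z)+\tfrac12\nu\varepsilon\,I\{|z|\le1\}.\tag{4.7}$$

It remains to use the smaller variance on the negative side. Fix two smooth functions with values in $[0,1]$, independently of all parameters. The first, $u$, has period 1 and mean $1/8$, and is supported in $[1/8,3/8]$ modulo 1. The second, $\chi_1$, is supported in $[-7/8,-1/2]$ and has integral $1/4$.

Where $u(t)\chi_1(z)\ne0$, we have $\chi(z)=1$ and $z+\gamma(t)\le-1/8$. By (4.5), it follows that $(1-a)\chi\ge du\chi_1$ everywhere. Put
$$F_2(t,z)=d\chi_1(z)\int_0^t\big(u(s)-\tfrac18\big)\,ds,\qquad K=\chi+\frac d8\chi_1 .$$
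Then
$$-\chi+\partial_tF_2\le-a\chi-\frac d8\chi_1\le-aK .$$
For small $c_0$ we also have $\beta|\partial_z^2F_2|\le\frac12\nu\varepsilon\,I\{|z|\le1\}$. Adding these estimates to (4.7) proves (4.4) for $F=F_1+F_2$.

Finally, $2\ge\int K\ge1-6\varepsilon+d/32\ge1+25\varepsilon$ and $\|F\|\le2$. For small $c_0$, $\|F_z\|\le2/\beta+C/\varepsilon\le3/\beta$. ∎

**Lemma 7.** Let $\zeta$ be small enough. Let $Z$ have speed $2/(\varepsilon L)$, and put $X_k=Z_k+\gamma(t_k)$. Suppose that $a_k\ge1-\varepsilon$ when $X_{k-1}>0$, and that $a_k\le1-d$ when $X_{k-1}\le-1/8$. Then
$$\langle\rho_{1/L}\rangle_X\ge(1+\varepsilon)\langle\rho_1\rangle_Z-C_1,$$
where $C_1>0$ depends only on $d$ and $\nu$.

*Proof.* Apply Lemma 4, with $r=1$, to $Z$ and the function $F$ of Lemma 6. By (4.1), $|\dot g_kF_z|\le\nu\varepsilon\,I\{|z|\le1\}$. By (4.3), $2\nu\varepsilon\,I\{|z|\le1\}\le10\varepsilon a_k\rho_1(z)$. Take $\zeta$ so small that the term $O(\zeta)$ is at most $\varepsilon$. Then (4.4) gives
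$$-4\le(1+3\varepsilon)\langle f\rangle_X-\langle K\rangle_Z+11\varepsilon\langle\rho_1\rangle_Z .$$

The process $X$ has speed $2/\varepsilon$. Apply Lemma 5 to $X$ and $f$ with $r=1/L$, and to $Z$ and $K/\int K$ with $r=1$. This yields
$$\langle f\rangle_X\le(1+\varepsilon)\langle\rho_{1/L}\rangle_X+C,\qquad\langle K\rangle_Z\ge(1+23\varepsilon)\langle\rho_1\rangle_Z-C .$$
Consequently $(1+5\varepsilon)\langle\rho_{1/L}\rangle_X\ge(1+12\varepsilon)\langle\rho_1\rangle_Z-C$, which implies the claim. ∎

We now superpose the sawteeth. Put
$$\delta=\frac{\log(1+\varepsilon)}{2\log L}\in(0,1/2).\tag{4.8}$$

**Lemma 8.** There are positive constants $\zeta,c_1,c_2,T_0$, depending only on $d$ and $\nu$, and for each $T\ge T_0$ a smooth function $g$ with $\|g'\|\le2/\varepsilon$, such that the following holds.

Let $M$ be admissible of duration $T$, and put $X_k=M_k+g(t_k)$. Suppose that $E|X_0|\le c_1\sqrt T$ and
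$$a_k\ge1-\varepsilon\ \text{ when }X_{k-1}>0,\qquad a_k\le1-d\ \text{ when }X_{k-1}<0 .\tag{4.9}$$
Let $I_k\in[0,1]$ be random variables equal to 1 when $X_{k-1}<0$ and to 0 when $X_{k-1}>0$. Then
$$\sum_kE\{I_k\}\,\big(g(t_k)-g(t_{k-1})\big)\ge c_2T^{1/2+\delta}.\tag{4.10}$$

*Proof.* We begin with $c_1$. Any admissible martingale of duration $T\ge1$ satisfies
$$2\beta\nu T\le E(M_n-M_0)^2\le T,\qquad E(M_n-M_0)^4\le11T^2 .$$
The second bound follows by summing the expectations of $(y+\xi)^4-y^4-4y^3\xi\le(8y^2+3)\xi^2$, valid for $|\xi|\le1$. Hölder's inequality then gives
$$E|M_n-M_0|\ge6c_1\sqrt T,\qquad c_1:=\frac{(2\beta\nu)^{3/2}}{6\sqrt{11}} .$$

Let $\ell$ be the largest integer with $(1+C_1)L^\ell\le c_1\sqrt T/2$. It is positive if $T_0$ is large. Define
$$g(t)=\sum_{i=0}^{\ell-1}L^i\gamma(t/L^{2i}).$$
Then $\|g'\|\le2/\varepsilon$ and $0\le g\le L^\ell\le c_1\sqrt T$. In particular $E|M_0|\le2c_1\sqrt T$, whence
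$$EM_n^--EM_0^-=\tfrac12\big(E|M_n|-E|M_0|\big)\ge c_1\sqrt T .\tag{4.11}$$

For $0\le j\le\ell$, remove the $j$ finest sawteeth and rescale:
$$X_k^{(j)}=L^{-j}\Big(M_k+\sum_{i=j}^{\ell-1}L^i\gamma(t_k/L^{2i})\Big),\qquad\Lambda_j=L^j\langle\rho_{1/L}\rangle_{X^{(j)}} .$$
The process $X^{(j)}$ is taken with the times $t_k/L^{2j}$.

Let $j<\ell$. On the same times, $Z=LX^{(j+1)}$ has speed $2/(\varepsilon L)$, and $X_k^{(j)}=Z_k+\gamma(t_k/L^{2j})$. Also
$$0\le L^{-j}X_k-X_k^{(j)}\le2/L<1/8,$$
so (4.9) implies the hypotheses of Lemma 7. A change of scale gives $\langle\rho_1\rangle_Z=L\langle\rho_{1/L}\rangle_{X^{(j+1)}}$. Therefore
$$\Lambda_j\ge(1+\varepsilon)\Lambda_{j+1}-C_1L^j .\tag{4.12}$$

Both ends of this recursion are handled by the function
$$G(z)=\frac1{2L}\log(1+e^{-2Lz}),$$
for which $G''=\rho_{1/L}$, $|G'|\le1$ and $0\le G(z)-z^-\le1$.

First apply Lemma 4 to $G$ and the martingale $X^{(\ell)}=L^{-\ell}M$. For small $\zeta$ we have $\beta+O(\zeta)\le1$, so (4.11) gives $\Lambda_\ell\ge c_1\sqrt T-L^\ell$. Iterating (4.12),
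$$\Lambda_0\ge(1+\varepsilon)^\ell\big(c_1\sqrt T-(1+C_1)L^\ell\big)\ge\tfrac12c_1\sqrt T\,(L^\ell)^{2\delta}\ge cT^{1/2+\delta}.\tag{4.13}$$
The last step uses the maximality of $\ell$.

Now apply Lemma 4 to $G$ and $X^{(0)}=X$. By (4.3),
$$|I_k+G'(X_{k-1})|\le L^{-1}\rho_{1/L}(X_{k-1}).$$
For small $\zeta$, the left side of (4.10) is therefore at least
$$\Big(\beta-O(\zeta)-\frac2{\nu\varepsilon L}\Big)\Lambda_0-E|X_n-X_0|\ \ge\ \frac\beta2\Lambda_0-(1+c_1)\sqrt T .$$
Together with (4.13), this proves (4.10) for large $T_0$. ∎

## Chapter V

## MAIN THEOREMS

**Theorem 1.** Let the game satisfy (V), and let $\eta\ge0$ and $0<\lambda\le1$. There are $\delta\in(0,1/2)$, $c>0$ and $n_0$, depending only on the game, $\eta$ and $\lambda$, with the following property. For every $n\ge n_0$ and every schedule $p_1,\dots,p_n$, the rule $(\lambda,\eta)$ satisfies
$$\sup_{\underline\vartheta}ER_n\ \ge\ c\,\big(\bar p_n+(1+np_n)^{-1/2+\delta}\big)\ \ge\ \frac c2\,n^{-1/3+\delta/3}.\tag{5.1}$$
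One may take $\delta\ge c'\lambda/\log(2/\lambda)$, where $c'>0$ depends only on the game and $\eta$.

*Proof.* Write $r_n$ for the supremum, and put $p=p_n$ and $N=np$.

*Step 1: randomized sequences.* Choose $\Delta_*>0$ such that each $\Delta\in[-\Delta_*,\Delta_*]$ is the mean of $W(\vartheta,1)-W(\vartheta,2)$ under a mixture of $\vartheta',\vartheta''$ with positive weights. The weights are affine in $\Delta$.

Given numbers $\Delta_1,\dots,\Delta_n$ in this interval, let Nature draw the $\vartheta_k$ independently from the corresponding mixtures before play begins. The loss vectors remain independent, so Chapter III applies with the mixed laws. Since $n\varphi_n\le\sum_kw(\vartheta_k,2)$, averaging over $\underline\vartheta$ gives
$$nr_n\ge\sum_k\Delta_kP\{\Psi_k=1\}.\tag{5.2}$$
The choice $\Delta_k\equiv\Delta_*$ yields
$$r_n\ge\Delta_*\bar p_n/2 .\tag{5.3}$$
Further, $|P\{\Psi_k=1\}-P\{J_k=1\}|\le p_k/2$. Hence, for every choice of the $\Delta_k$,
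$$2nr_n\ge\sum_k\Delta_kP\{J_k=1\}.\tag{5.4}$$

*Step 2: the two variances.* Let $s_i=E(\eta+W(\vartheta,i))^2$ under the mixture with $\Delta=0$. By (V), $s_1$ and $s_2$ are positive and different. Number the strategies so that $s_1>s_2$, and put $D_k=S_k(1)-S_k(2)$. By (3.2) and (3.3),
$$p_kv_k=\sigma_{J_k}+O(|\Delta_k|+p_k),\qquad\sigma_1=2(\kappa s_1+s_2),\qquad\sigma_2=2(s_1+\kappa s_2).\tag{5.5}$$
Set
$$\nu=\frac{s_2}{4s_1},\qquad d=\frac{\lambda(s_1-s_2)}{4s_1}.$$
Since $1-\kappa\ge\lambda$, we have
$$4\nu\le\sigma_1/\sigma_2\le1-2d.\tag{5.6}$$
Use these $d,\nu$ in Chapter IV. Then $L=20/(c_0\nu^2\varepsilon^6)$, the number $\varepsilon$ is proportional to $\lambda$, and $\nu$ does not depend on $\lambda$. Thus (4.8) gives the stated bound on $\delta$.

*Step 3: the main case.* We choose a small $\omega>0$, then a small $p_*\le1/4$, then a large $N_*$. Suppose that $p\le p_*$ and $N\ge N_*$.

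Let $k_0=\lfloor n\sqrt p\rfloor$, and take $\Delta_k=0$ for $k\le k_0$. For $k_0<k\le n$, (2.1) gives $p\le p_k\le\sqrt p$. Define times by $t_{k_0}=0$ and
$$h_k=t_k-t_{k-1}=\frac{\omega^2p^2\sigma_2}{(2-\varepsilon)\beta p_k}\qquad(k_0<k\le n).$$
The terms with $k>n/2$ show that $T=t_n\ge c\omega^2N$. For large $N_*$, Lemma 8 therefore supplies a function $g$ for this $T$. Nature uses
$$\Delta_k=\frac{g(t_k)-g(t_{k-1})}{\omega p}\qquad(k_0<k\le n).$$
These numbers are $O(\omega)$, so they lie in $[-\Delta_*,\Delta_*]$ when $\omega$ is small.

For $k_0\le k\le n$, put $X_k=\omega pD_k$ and $M_k=X_k-g(t_k)$. Then $M$ is a martingale. Its increments are $O(\omega)$, and $h_k=O(\omega^2)$, so both are at most $\zeta$ in absolute value for small $\omega$. By (5.5), the coefficient in (4.2) is
$$a_k=\Big(1-\frac\varepsilon2\Big)\frac{\sigma_{J_k}}{\sigma_2}+O(\omega+\sqrt p).$$
For small $\omega$ and $p_*$, this and (5.6) give $a_k\in[1-\varepsilon,1]$ when $J_k=2$, and $a_k\in[\nu,1-d]$ when $J_k=1$. Now $X_{k-1}>0$ forces $J_k=2$, and $X_{k-1}<0$ forces $J_k=1$. Hence $M$ is admissible and (4.9) holds.

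Finally, $D_{k_0}$ has mean zero and variance at most $Ck_0/p$. For small $p_*$, therefore,
$$E|X_{k_0}|\le C\omega p^{1/4}\sqrt N\le c_1\sqrt T .$$
Apply Lemma 8 with $I_k=I\{J_k=1\}$. By (5.4), $2nr_n\ge c_2T^{1/2+\delta}/(\omega p)$. Thus
$$r_n\ge cN^{-1/2+\delta}.$$

*Step 4: the other cases.* If $p>p_*$, then $r_n\ge c$ by (5.3). We show that $r_n\ge c$ also when $N<N_*$ and $n$ is large.

Take $\Delta_k\equiv\Delta_*$, and let $w_*>0$ be the smaller of the two mean losses. Let $k_1=\lfloor\theta n\rfloor$, where $\theta>0$ is a small constant. Let $\mathcal E$ be the event that no test occurs among the plays $k_1+1,\dots,n$. It is independent of the losses and of the first $k_1$ plays. By (2.1),
$$P(\mathcal E)\ge\big(1-N_*/(\theta n)\big)^n\ge c .$$

Given $\mathcal E$, each of these plays increases only the leader's total. The increase lies in $[0,b]$, where $b=2(\eta+C_0)$, and has conditional mean at least $\lambda w_*$. Since $D$ can then decrease only from a nonnegative value, $D_{k_1}-D_n\le|D_{k_1}|+b$. The totals are nonnegative, so $E|D_{k_1}|\le bk_1$.

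Let $n_i$ be the expected number of uses of strategy $i$ after play $k_1$, given $\mathcal E$. The preceding estimates show that
$$\lambda w_*n_2-bn_1\le b(k_1+1),\qquad n_1+n_2=n-k_1 .$$
For small $\theta$ and large $n$, this forces $n_1\ge cn$. By (5.2), $r_n\ge\Delta_*P(\mathcal E)\,n_1/n\ge c$.

In all cases $r_n\ge c(1+N)^{-1/2+\delta}$. With (5.3), this proves the first inequality in (5.1).

For the second, put $\alpha=1/2-\delta$. Either $\bar p_n\ge p\ge n^{-\alpha/(1+\alpha)}$, or $1+np\le2n^{1/(1+\alpha)}$. In both cases the bracket in (5.1) is at least $\frac12n^{-\alpha/(1+\alpha)}$, and $\alpha/(1+\alpha)\le1/3-\delta/3$. ∎

The next two theorems hold for any finite $m$, under the standing assumption that the mean losses are nonnegative.

**Theorem 2.** Assume $(\mathcal W;2)$, and let $\eta>0$ and $0\le\lambda\le1$. For every schedule, the rule $(\lambda,\eta)$ satisfies
$$\sup_{\underline\vartheta}E|R_n|\le C\big(\bar p_n+(np_n)^{-1/4}\big),$$
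where $C$ depends only on $m$, $C_0$ and $\eta$. In particular, $p_k=k^{-1/5}$ gives the rate $O(n^{-1/5})$.

*Proof.* Dividing the losses by $\eta$ reduces the claim to $\eta=1$. If $np_n\ge1$, combine Lemma 3 with Lemma 2(a). Otherwise use $E|R_n|\le2C_0$. ∎

**Theorem 3.** Assume $(\mathcal W;\infty)$, and let $\eta>0$, $0\le\lambda<1$ and $0<\alpha<(1-\lambda)^2/2$. For every schedule, the rule $(\lambda,\eta)$ satisfies
$$\sup_{\underline\vartheta}E|R_n|\le C\big(\bar p_n+(np_n)^{-\alpha}\big),$$
where $C$ depends only on $m$, $C_0$, $\eta$, $\lambda$ and $\alpha$.

*Proof.* Argue as for Theorem 2, with Lemma 2(b) in place of Lemma 2(a). ∎

To compare the bounds, fix a game satisfying (V) and a shift $\eta>0$. Let $e(\lambda)$ be the supremum of the numbers $e$ for which some infinite schedule gives $\sup_{\underline\vartheta}E|R_n|=O(n^{-e})$.

**Corollary.** We have $e(0)\ge1/3$. For $0<\lambda\le1$,
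$$\frac{c\,\lambda}{\log(2/\lambda)}\ \le\ \frac13-e(\lambda)\ \le\ \min\Big\{\frac{2\lambda}3,\frac2{15}\Big\},$$
where $c>0$ depends only on the game and $\eta$. The same holds if $E|R_n|$ is replaced by $|ER_n|$, the criterion used in [13].

*Proof.* The left inequality follows from Theorem 1. Theorem 2 gives $e(\lambda)\ge1/5$. For $\lambda<1$, apply Theorem 3 with $p_k=k^{-\alpha/(1+\alpha)}$ and let $\alpha\uparrow\kappa/2$. This gives
$$e(\lambda)\ge\frac\kappa{2+\kappa}\ge\frac13-\frac{2\lambda}3 .$$
The last assertion follows from $ER_n\le|ER_n|\le E|R_n|$. ∎

## Chapter VI

## CONCLUDING REMARKS

In [13] the active plays were left out to simplify the proofs. The Corollary shows that, within the family (3.1) and in the games covered by (V), leaving them out is necessary for the exponent $1/3$. At $\lambda=0$ the variance of the estimates does not depend on which strategy leads. Any fixed $\lambda>0$ introduces such a dependence, and Nature can exploit it without observing the player. T. M. Cover's example in [13], by contrast, needs an opponent who reacts to the player's moves.

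Theorem 1 concerns rules that follow the leader. It does not say that the active plays are useless to other rules, as [2] shows. It is also an asymptotic statement: the value of $\delta$ produced by the proof is very small, and we have not tried to optimize it.

The exact exponent remains undetermined. For $\lambda=1$ we have shown only that $1/5\le e(1)<1/3$, and for small $\lambda$ a logarithmic factor separates the two bounds. The lower bound is proved for two strategies. It does not cover games such as matching pennies, where the two variances in (V) coincide. Finally, the lower bound allows $\eta=0$, but the upper bounds use a positive shift to keep the variance away from zero, so we have no upper bound for the unshifted rule.
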